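\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\scr#1{\mathcal{#1}}
\def\qed{\rule{.08in}{.08in}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Resilient Consensus on a Unique Feasible Point over Complete Graphs:\\
A Short Proof under Redundancy and Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zhu, Lin, Velasquez and Liu on constrained consensus over a complete graph of $n$ agents, at most $f$ of which are Byzantine. The theorem states that a filtered projection algorithm with a small stepsize converges exponentially fast when the closed convex constraint sets meet in a single point and are sufficiently redundant and regular. The proof applies the optimality condition of the projection and the regularity of the sets at each agent's updated state, so that no second-order term arises. Under the same conditions on the sets, and from feasible initial states, it covers every positive stepsize up to $1/(n-f)$.
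\end{abstract}

\section{Introduction}

In constrained consensus, agents that are confined to private convex sets try to agree on a point common to all of them. When no agent is faulty, averaging followed by projection solves the problem \cite{constrain}, at an exponential rate if the sets are suitably regular \cite{tacrate}. A single Byzantine agent can steer a plain average anywhere, so a resilient algorithm has to screen what it receives.

Gupta, Doan and Vaidya \cite{idea}, working on distributed optimization over complete graphs, let each agent discard the values farthest from its own before it averages and projects. Zhu, Lin, Velasquez and Liu \cite{source} analyzed this algorithm under hypotheses on the sets alone. Their main result \cite[Theorem~2]{source} gives exponential convergence for small stepsizes when the sets have exactly one common point and are sufficiently redundant and regular. Later papers treat more general graphs with different algorithms, which compute resilient convex combinations \cite{wang} or exchange entire sets \cite{setint}. Without the projection, the same filter is used in robust learning under the name of nearest neighbor averaging \cite{nna}.

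The only earlier proof of \cite[Theorem~2]{source} known to us is the original one, which follows the plan of \cite{idea}. It removes the projection by nonexpansiveness and expands the squared error in powers of the stepsize. The linear term is split into a fault-free part, which is symmetrized over pairs of agents, and an error vector. The quadratic term needs its own estimate, and the stepsize must be small enough for the linear term to dominate. This takes four lemmas.

The proof given here keeps the projection and uses its optimality condition, which is \emph{linear} in the received values. Each value can then be compared, on its own, with the agent's \emph{updated} state, and regularity is applied at that state too. The quadratic term, the error vector and the symmetrization all disappear. The stepsize needs only to keep the averaging weights nonnegative.

Several ingredients are borrowed. The Lyapunov function and the pairing of retained Byzantine agents with discarded normal agents come from \cite{idea}. The count of distant constraint sets appears, at the current state, in the proof of \cite[Lemma~3]{source}. Both the pairing and the count are proved again below. Combining an optimality condition with the law of cosines is the familiar three-point argument for proximal methods \cite{threepoint}. Our contribution is to use it in place of the expansion in \cite{idea,source}.

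\section{Problem and Results}

The model is that of \cite{source}. There are $n$ agents, any two of which can communicate. They are divided into a set $\scr H$ of normal agents and a set $\scr F$ of Byzantine agents, with $|\scr F|\le f$. Each $i\in\scr H$ has a closed convex set $\scr X_i\subseteq\R^m$, $m\ge1$, and a state $x_i(t)\in\scr X_i$. At time $t=0,1,\dots$, it receives a value $x_{ji}(t)$ from every other agent $j$. This value equals $x_j(t)$ if $j\in\scr H$ and is arbitrary if $j\in\scr F$.

Agent $i$ discards the $f$ received values farthest from $x_i(t)$ in the Euclidean norm $\|\cdot\|$, resolving ties in any way. With $\scr M_i(t)$ the set of the remaining $n-f-1$ senders and $\alpha>0$ the stepsize, its next state is
\begin{equation}\label{update}
x_i(t+1)=\mathrm P_{\scr X_i}\Big[x_i(t)+\alpha\!\!\sum_{j\in\scr M_i(t)}\!\!\big(x_{ji}(t)-x_i(t)\big)\Big].
\end{equation}
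Here $\mathrm P_{\scr C}$ is the Euclidean projection onto a nonempty closed convex set $\scr C$, and we write $\dist(x,\scr C)=\|x-\mathrm P_{\scr C}[x]\|$. We will use the standard first-order optimality condition: if $p=\mathrm P_{\scr C}[z]$, then
\begin{equation}\label{opt}
\langle z-p,\,y-p\rangle\le0\quad\text{for all }y\in\scr C.
\end{equation}

\begin{definition}\label{red}
Let $k$ be an integer. As in \cite{source}, $\scr H$ is \emph{$k$-redundant} if $\bigcap_{i\in\scr S}\scr X_i=\bigcap_{i\in\scr H}\scr X_i$ whenever $\scr S\subseteq\scr H$ and $|\scr S|\ge n-k$.
\end{definition}

The following assumption collects the hypotheses of \cite[Theorem~2]{source}, apart from the bound on the stepsize.

\begin{assumption}\label{ass}
The intersection $\bigcap_{i\in\scr H}\scr X_i$ consists of one point $x^*$, and $\scr H$ is $k$-redundant. For some $\mu>0$,
\begin{equation}\label{mu}
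\max_{i\in\scr S}\dist(x,\scr X_i)\ge\mu\,\dist\Big(x,\bigcap_{i\in\scr S}\scr X_i\Big)
\end{equation}
for all $x\in\R^m$ and all $\scr S\subseteq\scr H$ with $|\scr S|\ge n-k$. Moreover, $k>4f/\mu^2+2f-1$.
\end{assumption}

We take $k<n$ throughout. Otherwise Definition~\ref{red} applies to one-element sets $\scr S$, every $\scr X_i$ equals $\{x^*\}$, and there is nothing to prove. Put
\begin{gather*}
V(t)=\sum_{i\in\scr H}\|x_i(t)-x^*\|^2,\\
q=k-2f+1,\qquad c=q\mu^2-4f.
\end{gather*}
The last condition in Assumption~\ref{ass} says that $c>0$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $x_i(0)\in\scr X_i$ for all $i\in\scr H$. If $0<\alpha\le1/(n-f)$, then $V(t+1)\le\rho V(t)$ for all $t\ge0$, where
\[
\rho=\frac{1+2\alpha f}{1+2\alpha f+\alpha c}\in(0,1).
\]
\end{theorem}

The main result of \cite{source} follows, with its constants unchanged.

\begin{corollary}[Theorem 2 of \cite{source}]\label{cor:source}
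Let Assumption~\ref{ass} hold. If
\[
0<\alpha<\frac{c}{4|\scr H|^3}=\frac{\mu^2k-2f\mu^2-4f+\mu^2}{4|\scr H|^3},
\]
then there is $\rho\in(0,1)$ such that $V(t)\le\rho^tV(0)$ for all $t\ge0$.
\end{corollary}

\begin{remark}
At $\alpha=1/(n-f)$, a choice that requires no knowledge of $\mu$ or $k$, Theorem~\ref{thm:main} gives $\rho=(n+f)/(n+f+c)$. Its range of stepsizes cannot be extended to include $2/(n-f-1)$. To see this, let $n\ge6f+2$, give one normal agent the set $\R^m$, and give the others $\{0\}$. Assumption~\ref{ass} holds with $k=n-2$ and $\mu=1$. If the Byzantine agents send $0$, each step multiplies the unconstrained agent's state by $1-\alpha(n-f-1)$, which equals $-1$ at that stepsize.
\hfill$\Box$
\end{remark}

\section{Analysis}

We first prove Theorem~\ref{thm:main} and then check that it contains Corollary~\ref{cor:source}.

\subsection{Proof of Theorem~\ref{thm:main}}

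Translate so that $x^*=0$. Fix $t$ and $i\in\scr H$, and omit the argument $t$. Write $p=x_i(t+1)$, $x_{ii}=x_i$ and $\scr K=\scr M_i\cup\{i\}$, so that $|\scr K|=n-f$. By \eqref{update}, $p$ is the projection onto $\scr X_i$ of the convex combination $wx_i+\alpha\sum_{j\in\scr K}x_{ji}$, where $w=1-\alpha(n-f)\ge0$. Taking $y=0$ in \eqref{opt} gives
\begin{equation}\label{linear}
\|p\|^2\le w\langle p,x_i\rangle+\alpha\sum_{j\in\scr K}\langle p,x_{ji}\rangle .
\end{equation}
We treat these inner products one at a time. For a normal agent $j$, including $j=i$,
\begin{equation}\label{normal}
2\langle p,x_j\rangle=\|p\|^2+\|x_j\|^2-\|p-x_j\|^2.
\end{equation}
Since $|\scr K|\le|\scr H|$, we can assign to the Byzantine agents $j\in\scr K\setminus\scr H$ distinct partners $j'\in\scr H\setminus\scr K$. Agent $i$ kept $j$ and discarded $j'$, so $\|x_{ji}-x_i\|\le\|x_{j'}-x_i\|$. Hence $\|x_{ji}\|\le\|x_{j'}\|+2\|x_i\|$, and
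\begin{align}
2\langle p,x_{ji}\rangle&\le2\|p\|\,\|x_{j'}\|+4\|p\|\,\|x_i\|\nonumber\\
&\le\|p\|^2+\|x_{j'}\|^2+2\big(\|p\|^2+\|x_i\|^2\big).\label{byz}
\end{align}

Substitute \eqref{normal} and \eqref{byz} into twice \eqref{linear}. The weights add up to one, \eqref{byz} is used at most $|\scr F|$ times, and each normal agent occurs at most once as a member of $\scr K$ or as a partner. Therefore
\[
(1-2\alpha|\scr F|)\|p\|^2+D_i\le(w+2\alpha|\scr F|)\|x_i\|^2+\alpha V(t),
\]
where
\[
D_i=w\|p-x_i\|^2+\alpha\sum_{j\in\scr K\cap\scr H}\|p-x_j\|^2 .
\]
Now sum over $i\in\scr H$. Since $w+2\alpha|\scr F|+\alpha|\scr H|=1+\alpha(f+|\scr F|)$ and $|\scr F|\le f$, we get
\begin{equation}\label{balance}
(1-2\alpha f)V(t+1)+\sum_{i\in\scr H}D_i\le(1+2\alpha f)V(t).
\end{equation}

It remains to bound each $D_i$ from below. At most $n-k-1$ normal agents $j$ have $\dist(p,\scr X_j)<\mu\|p\|$. Indeed, the sets of any $n-k$ such agents would intersect in $\{0\}$ by redundancy, and so would violate \eqref{mu} at $x=p$. As $|\scr K\cap\scr H|\ge n-2f$, at least $(n-2f)-(n-k-1)=q$ agents $j\in\scr K\cap\scr H$ satisfy
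\begin{equation}\label{far}
\dist(p,\scr X_j)\ge\mu\|p\|.
\end{equation}
Because $x_j\in\scr X_j$, it follows that $D_i\ge\alpha q\mu^2\|x_i(t+1)\|^2$. With $q\mu^2=4f+c$, inequality \eqref{balance} yields
\[
(1+2\alpha f+\alpha c)\,V(t+1)\le(1+2\alpha f)\,V(t),
\]
as claimed.
\hfill\qed

\subsection{Proof of Corollary~\ref{cor:source}}

Since $c>0$, we have $k\ge2f$, so \eqref{mu} applies to $\scr S=\scr H$. Every $\scr X_i$ contains $x^*$, so taking any $x\ne x^*$ there shows that $\mu\le1$. Together with $k<n$, this gives
\begin{equation}\label{size}
c\le q\mu^2\le q\le n-2f\le|\scr H|.
\end{equation}
Thus $\alpha<1/(4|\scr H|^2)\le1/(n-f)$, and Theorem~\ref{thm:main} gives $V(t)\le\rho^tV(0)$.
\hfill\qed

\begin{remark}
The requirement $x_i(0)\in\scr X_i$ is part of the model, and the proof in \cite{source} uses it too. Corollary~\ref{cor:source} nevertheless holds without it, because \eqref{balance} and \eqref{far} do not depend on it. Let $\theta=\alpha|\scr H|\in(0,1)$ and $\delta_j=\|x_j(t+1)-x_j(t)\|$. Since $x_j(t+1)\in\scr X_j$, each agent $j$ in \eqref{far} has $\mu\|p\|\le\|p-x_j\|+\delta_j$. By the Cauchy--Schwarz inequality,
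\[
(1-\theta)\mu^2\|p\|^2\le\|p-x_j\|^2+\frac{1-\theta}{\theta}\,\delta_j^2 .
\]
Multiply by $\alpha$, and sum over these $j$ and then over $i\in\scr H$. The last terms total at most $(1-\theta)\sum_{j\in\scr H}\delta_j^2$, and $1-\theta\le w$. Hence
\[
\sum_{i\in\scr H}D_i\ge(1-\theta)\alpha q\mu^2\,V(t+1).
\]
By \eqref{balance}, the bound of Theorem~\ref{thm:main} holds with $c-\theta q\mu^2$ in place of $c$. This number is positive, since $\theta q\mu^2\le\alpha|\scr H|^2<c$ by \eqref{size} and the stepsize bound of the corollary.
\hfill$\Box$
\end{remark}

\section{Conclusion}

The convergence theorem of \cite{source} has been derived from one projection inequality per agent, a pairing and a count. Working at the updated state removes the second-order estimate. For feasible initial states, it also replaces the original stepsize bound, which is at most $1/(4|\scr H|^2)$, by $1/(n-f)$. The other hypotheses are unchanged: the graph is complete, the sets are regular and have one common point, and $k>4f/\mu^2+2f-1$. In particular, the argument does not narrow the gap between this threshold and the necessary condition of $2f$-redundancy in \cite[Theorem~1]{source}.

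\end{document}
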